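# Online Causal Prediction for Linear Systems with Hidden Confounders and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal model is useful to the extent that it predicts experiments. We study this task online: an adversary names an intervention, the learner forecasts its result, and a single sample is revealed. The known efficient algorithm needs the observational distribution, its Markov equivalence class, bounded indegree, and the absence of hidden confounders. For linear structural equation models we remove all four requirements, and acyclicity as well. A deterministic polynomial-time forecaster predicts the interventional means of $n$ variables with cumulative error $\widetilde O(\kappa n^2)$, where $\kappa$ is the condition number of the noise correlation matrix. The horizon and the scale of the system enter only logarithmically. The factor $n^2$ is necessary for every algorithm. The linear dependence on $\kappa$ is necessary for efficient algorithms, under a standard cryptographic assumption. With Gaussian noise, the method also predicts whole interventional distributions in Kullback-Leibler divergence, and its forecasts of means transfer to unseen interventions without a margin assumption.

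## 1 Introduction

Linear structural equation models are a basic tool for reasoning about interventions. They allow for hidden common causes and for feedback, both of which are common in biological and economic systems. Such a model can be recovered from a suitably designed collection of experiments, each repeated many times [Hyttinen et al., 2012]. Experimental records often lack both the design and the repetition. The experiments may have been chosen by someone else, may not identify the model, and may never use the same targets twice.

**The Online Framework.** Bhattacharyya et al. [2026] formalized this situation as a prediction game. An arbitrary intervention arrives in each round, the learner is charged for its error on the resulting distribution, and it sees one sample. For discrete networks of indegree $d$, their algorithm reaches average Kullback-Leibler (KL) error $\varepsilon$ after $\widetilde O(n^3d/\varepsilon^2)$ rounds. It samples weighted directed acyclic graphs (DAGs) from a known Markov equivalence class, using the known observational distribution and time exponential in $d$. They ask about latent confounding, about doing without unlimited observational data, and about choosing experiments actively.

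We address these three questions for linear models, the class used in their synthetic experiments. Our learner starts with no data and no information about the graph, and it never searches over graphs.

### 1.1 Main Contributions

The graph may be dense and cyclic, and the noise terms may be correlated.

1. **Efficient Online Prediction.** Against any adaptive sequence of interventions, we predict the means with cumulative error $\widetilde O(\kappa n^2)$ (Theorem 2.1). For Gaussian noise we predict the distributions with cumulative KL error $\widetilde O(\kappa^2n^5)$ (Theorem 2.2).
2. **Margin-Free Generalization.** After training on independent interventions, the forecaster is accurate simultaneously on all interventions that the training distribution covers (Theorem 2.4). For finite designs, coverage is exactly identifiability from the interventional means. An active version learns any finite menu of interventions from a number of samples independent of its size (Theorem 2.6).
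3. **Lower Bounds.** Neither factor in $\kappa n^2$ can be replaced by a smaller power (Theorem 2.7). The obstruction for $n^2$ is statistical, and the obstruction for $\kappa$ is computational.

### 1.2 Contrast with Earlier Approaches

Hyttinen et al. [2012] derive linear constraints on the coefficients from the effects measured in each experiment. We use the same kind of constraint, but these effects cannot be measured from one sample. Rothenhäusler et al. [2015] likewise estimate a covariance matrix in each environment. Hütter and Rigollet [2020] prove estimation rates for cyclic models without confounding, under a separating design. The online methods of Yan and Tajer [2024] and Xu and Zhang [2026] choose their own experiments. Online instrumental-variable regression [Della Vecchia and Basu, 2023] assumes that informative instruments are supplied. We know of no earlier polynomial-time guarantee for confounded linear models under arbitrary, unrepeated interventions.

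Several of our ingredients have precedents. Using a model's own predictions as instruments goes back to system identification [Wong and Polak, 1967]. Choosing a forecast so that a potential is controlled for every outcome is the principle of defensive forecasting [Vovk et al., 2005]. Log-determinant potentials are standard in online regression [Cesa-Bianchi and Lugosi, 2006]. What we add is an indefinite matrix update, together with a forecast rule under which the *sum* of the log-determinants over all equations never decreases.

Our model class is incomparable with that of Bhattacharyya et al. [2026], who allow arbitrary discrete mechanisms. Our forecaster is also improper: its predictions need not all come from one structural model.

## 2 Technical Overview

### 2.1 Online Prediction in Linear Systems

The unknown system is
$$X_j=b_{j0}+\sum_{i\ne j}b_{ji}X_i+\sigma_je_j,\qquad j\in[n],$$
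with $\sigma_j>0$. The noise vector $e$ has mean zero, unit variances, and a positive definite correlation matrix $\Omega$. Its off-diagonal entries represent hidden confounding. Put
$$\lambda=\lambda_{\min}(\Omega),\qquad \kappa=\lambda_{\max}(\Omega)/\lambda .$$
Then $1\le1/\lambda\le\kappa$, and $\kappa=1$ when there is no confounding. We assume $\mathbb E\exp(e_j^2/c_0)\le2$ for an absolute constant $c_0\geq 1$. Gaussian noise satisfies this with $c_0=4$.

An intervention $\iota=(I,v)$ sets $X_I=v$ and keeps the equations in $U=[n]\setminus I$. We consider only interventions under which these equations have a unique solution, as they always do in a DAG. Let $P_\iota$ be the resulting distribution, $\mu_\iota$ its mean, and $\Sigma_\iota$ the covariance of $X_U$.

In round $t\le T$, an adversary who knows the system and the past announces $\iota_t$. The learner forecasts, and then receives $x_t\sim P_{\iota_t}$, generated with fresh noise. The error of a forecast $\hat x$ with $\hat x_I=v$ is
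$$\mathsf{err}_\iota(\hat x)=(\hat x-\mu_\iota)_U^\top\,\Sigma_\iota^{-1}\,(\hat x-\mu_\iota)_U .$$
Thus the mean of every linear function of $X$ is predicted to within $\sqrt{\mathsf{err}}$ standard deviations. We cap this error at 1 when summing over rounds, since no learner can control it in the first round.

Write $z=(1,x)$, and define $a_j\in\mathbb R^{n+1}$ by
$$\langle a_j,z\rangle=\Big(x_j-b_{j0}-\sum_{i\ne j}b_{ji}x_i\Big)\Big/\sigma_j .$$
A sample from $P_\iota$ satisfies $\langle a_j,z\rangle=e_j$ for all $j\in U$. The learner knows a scale bound $\Lambda$ such that $\|a_j\|\le\Lambda$ for all $j$, and $\mathbb E\|z\|^2\le\Lambda^2$ under every intervention performed. Only $\log\Lambda$ enters our bounds. This matters because variances can grow exponentially along directed paths. We take $n,T,\Lambda\ge2$, and $\widetilde O$ hides factors polylogarithmic in all parameters.

We state the algorithm for $m$ unknown equations in $\mathbb R^N$. Each round specifies a set $U_t\subseteq[m]$ of active equations and an affine subspace $K_t$ containing the outcome. To predict means, take $m=n$, $N=n+1$, $U_t=[n]\setminus I_t$, and $K_t=\{(1,x):x_{I_t}=v_t\}$.

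> **Algorithm 1: Explained-Variation Forecaster**
>
> **Initialize** $V_j\leftarrow\Lambda^{-2}\mathrm{Id}_N$ for $j\in[m]$. Write $\|z\|_j^2=z^\top V_j^{-1}z$ for the current $V_j$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $U_t$ and $K_t$. Let $F_t=\{z\in K_t:\|z\|_j\le\frac14\text{ for all }j\in U_t\}$.
> 2. **Forecast** a minimizer $\hat z_t$ of $\sum_{j\in U_t}\|z\|_j^2$ over $F_t$, and call the minimum $w_t$. If $F_t$ is empty, forecast the shortest vector in $K_t$ and set $w_t=\infty$.
> 3. **Observe** $z_t$.
> 4. If $z_t\in F_t$ (a *regular* round), then for every $j\in U_t$ set
> $$V_j\leftarrow V_j+z_tz_t^\top-(z_t-\hat z_t)(z_t-\hat z_t)^\top .$$
> 5. Otherwise (a *surprise*), take the first $j\in U_t$ with $\|z_t\|_j>\frac14$ and set $V_j\leftarrow V_j+z_tz_t^\top$.

### 2.2 Bypassing the Search over Graphs

Regressing $X_j$ on the other variables does not reveal its equation, because descendants and confounded variables are correlated with $e_j$. The means $\mu_{\iota_t}$ would serve as instruments, but they are the quantities we are trying to predict. Algorithm 1 breaks this circle.

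**Theorem 2.1.** *For every linear system and every adaptive sequence of interventions, the forecasts $\hat z_t=(1,\hat x_t)$ of Algorithm 1 satisfy*
$$\mathbb E\sum_{t=1}^T\min\{1,\mathsf{err}_{\iota_t}(\hat x_t)\}=O\big(\kappa n^2\log(nT)\log(\Lambda T)\big).$$
*The forecaster can be implemented with $\mathrm{poly}(n,\log(\Lambda T))$ expected arithmetic operations per round.*

The proof has two parts. First, the update in Step 4 cancels the squared noise in direction $a_j$, whether or not the forecast is good. What remains drives $a_j^\top V_ja_j$ downward by the forecast's squared violation of equation $j$. This quantity cannot become negative, so violations must be paid for by surprises. Second, Step 2 ensures that $\sum_j\log\det V_j$ never decreases, while each surprise increases it by a constant. Hence there are only $\widetilde O(n^2)$ surprises.

Second moments also obey fixed linear equations, one for each pair of unintervened variables. Running the same algorithm on $zz^\top$ gives a guarantee in the loss used by Bhattacharyya et al. [2026].

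**Theorem 2.2.** *Suppose that the noise is Gaussian. There are polynomial-time forecasters that output a Gaussian $\widehat P_t$, and a mixture $Q_t$ of two Gaussians, such that for every adaptive sequence of interventions,*
$$\mathbb E\sum_{t=1}^T\min\{1,d_{\mathrm{KL}}(P_{\iota_t}\|\widehat P_t)\}=\widetilde O(\kappa^2n^4),\qquad 
\mathbb E\sum_{t=1}^Td_{\mathrm{KL}}(P_{\iota_t}\|Q_t)=\widetilde O(\kappa^2n^5).$$

The second sum equals the expected log-loss regret against the true system.

### 2.3 Online-to-Batch Conversion

Draw $s$ uniformly from $[T]$ and keep the matrices as they stand at the start of round $s$. Steps 1 and 2 then define a forecast for every intervention. We call this the *frozen forecaster*.

**Corollary 2.3.** *Let the interventions be drawn independently from an unknown distribution $\nu$. With $T=\widetilde O(\kappa n^2/\varepsilon)$ samples, the frozen forecaster has expected capped error at most $\varepsilon$ on a fresh $\iota\sim\nu$. For Gaussian noise, $\widetilde O(\kappa^2n^5/\varepsilon)$ samples give expected KL error at most $\varepsilon$.*

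Indeed, $\iota_t$ is independent of the matrices at the start of round $t$. So the expected error of the frozen forecaster is the expected cumulative error divided by $T$.

### 2.4 Generalizing to Unseen Interventions

Theorem 2.3 of Bhattacharyya et al. [2026] transfers to a new intervention at a cost that depends on a covariate shift constant and on the margin separating the true graph from all others. Our counterpart needs only a shift constant.

Write $\bar\mu_\iota=(1,\mu_\iota)$. For $C\ge1$, say that $\iota'=(I',v')$ is *$C$-covered* by $\nu$ if
$$\bar\mu_{\iota'}\bar\mu_{\iota'}^\top\preceq C\;\mathbb E_{\iota=(I,v)\sim\nu}\big[\mathbb I\{\iota\in\mathcal G,\ j\notin I\}\,\bar\mu_\iota\bar\mu_\iota^\top\big]\tag{1}$$
for every $j\notin I'$ and every set $\mathcal G$ of interventions with $\nu(\mathcal G)\ge1-1/C$.

**Theorem 2.4.** *Suppose that the noise is Gaussian and the interventions are drawn independently from $\nu$. Let $\varepsilon,\delta\in(0,1)$. With $T=\widetilde O\big(C\kappa^2n^5/(\varepsilon\delta^2)\big)$ samples, with probability at least $1-\delta$, the frozen forecaster of means has $\mathsf{err}_{\iota'}\le\varepsilon$ simultaneously for all $C$-covered $\iota'$.*

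**Remark 2.5 (Coverage and identification).** Let $\nu$ have finite support. Then $\iota'$ is covered for some finite $C$ exactly when, for each $j\notin I'$, the vector $\bar\mu_{\iota'}$ lies in the span of the training means $\bar\mu_\iota$ with $j\notin I$. If this holds, any linear system with the same training means has $\bar\mu_{\iota'}$ as its solution under $\iota'$. If it fails for some $j$, choose $u$ orthogonal to the span but not to $\bar\mu_{\iota'}$. Adding a small multiple of $u$ to $a_j$ preserves all training means and changes $\mu_{\iota'}$. So coverage is precisely identifiability from the training means.

Recovering the structure is a special case. Under $I'=[n]\setminus\{j\}$, the mean of $X_j$ is $b_{j0}+\sum_ib_{ji}v'_i$. If the interventions with $v'=0$ and with $v'$ a basis vector are covered, their forecasts determine each $b_{ji}$ to within $2\sigma_j\sqrt\varepsilon$.

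The learner can compute the value $w(\iota)$ of Step 2 before performing $\iota$. This gives a rule for choosing experiments.

**Theorem 2.6.** *Fix any finite menu of interventions, and in each round perform one that maximizes $w(\iota)$. Let $\varepsilon,\delta\in(0,1)$. With $T=\widetilde O\big(\kappa n^4/(\varepsilon\delta^2)\big)$ samples, with probability at least $1-\delta$, the frozen forecaster has $\mathsf{err}_\iota\le\varepsilon$ for every $\iota$ on the menu.*

### 2.5 Lower Bounds

**Theorem 2.7.** *The following hold even for acyclic Gaussian systems and non-adaptive interventions.*

*(a) For even $n$, $\kappa=1$, $\Lambda=n$ and $T=n^2/4$, every forecaster has expected cumulative capped error at least $n^2/27$ on some system.*

*(b) Suppose that there is a pseudorandom function family in $\mathsf{NC}^1$. Then for every constant $\gamma\in(0,1)$, no forecaster running in time $\mathrm{poly}(n,T,\log\Lambda)$ guarantees expected cumulative capped error $\kappa^{1-\gamma}\,\mathrm{poly}(n,\log(\Lambda T))$.*

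Such a family exists under the decisional Diffie-Hellman assumption [Naor and Reingold, 2004]. The proof of (b) hides a small signal under confounding noise that cancels only at the final variable. It uses just $2^{O(n)}$ systems, so an inefficient Bayesian mixture over them has cumulative KL error $O(n)$.

**Organization of the paper.** Section 3 analyzes Algorithm 1 for general linear constraints, and Section 4 lists open questions. The theorems above are deduced in the appendix.

## 3 Efficient Forecasting under Unknown Linear Constraints

Fix unknown vectors $a_1,\dots,a_m\in\mathbb R^N$ of norm at most $\Lambda$. Let $\mathbb E_t$ denote expectation conditional on the past and on $(U_t,K_t)$. Put $\xi_t=(\langle a_j,z_t\rangle)_{j\in U_t}$. We assume that for some $\sigma,\tau\ge1$:

- **(A1)** $z_t\in K_t$ and $\mathbb E_t\|z_t\|^2\le\Lambda^2$.
- **(A2)** $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t\xi_t^\top\preceq\sigma^2\mathrm{Id}$.
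- **(A3)** $\mathbb E_t(\xi_{t,j}^2-\tau)_+\le1/(mT)$ for every $j\in U_t$.

Let $p_t$ be the conditional probability of a surprise in round $t$. Define the violation and two potentials by
$$\ell_t=\sum_{j\in U_t}\langle a_j,\hat z_t\rangle^2,\qquad \Psi_t=\sum_{j=1}^m\log\det V_j,\qquad \Phi_t=\sum_{j=1}^ma_j^\top V_ja_j,$$
where the matrices are taken at the start of round $t$. Finally, set
$$L=mN\log(1+T\Lambda^4),\qquad\beta=m+1+17(2\sigma^2+\tau)L .$$
If $F_t$ is empty then $p_t=1$, and we read $(1-p_t)w_t$ as zero.

**Theorem 3.1.** *Under (A1)–(A3), the matrices $V_j$ remain positive definite, and*
$$\mathbb E\sum_tp_t\le17L,\qquad\mathbb E\sum_t(1-p_t)w_t\le4L,\qquad\mathbb E\sum_t\min\{1,w_t\}\le17L,\tag{2}$$
$$\mathbb E\sum_t(1-p_t)\ell_t\le2\beta,\qquad\max_t\mathbb E\,\Phi_t\le\beta.\tag{3}$$

We need one lemma for each potential. The first is deterministic.

**Lemma 3.2.** *Every round preserves positive definiteness. A regular round increases $\Psi$ by at least $w_t/4$, and a surprise increases it by at least $1/17$.*

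*Proof.* A surprise adds a positive semidefinite matrix to one $V_j$. It multiplies the determinant by $1+\|z_t\|_j^2>17/16$, and $\log(17/16)\ge1/17$.

Consider a regular round, and drop the index $t$. Put $r=z-\hat z$. For $j\in U$ let
$$q_j=\|\hat z\|_j^2,\qquad\rho_j=\|r\|_j^2,\qquad c_j=\hat z^\top V_j^{-1}r .$$
Both $z$ and $\hat z$ lie in $F$, so $q_j\le1/16$ and $\rho_j\le1/4$. By Cauchy-Schwarz, $c_j^2\le q_j/4$ and $|c_j|\le1/8$. The updated matrix satisfies $V_j'\succeq V_j-rr^\top\succeq\frac34V_j$, so it is positive definite.

Since $V_j'=V_j+\hat z\hat z^\top+\hat zr^\top+r\hat z^\top$, the matrix determinant lemma gives
$$\frac{\det V_j'}{\det V_j}=\det\begin{pmatrix}1+q_j+c_j&c_j+\rho_j\\q_j&1+c_j\end{pmatrix}=(1+c_j)^2+q_j(1-\rho_j).$$
The logarithm of this ratio is
$$2\log(1+c_j)+\log\Big(1+\frac{q_j(1-\rho_j)}{(1+c_j)^2}\Big).$$
For $|c|\le1/8$, the Taylor series gives $\log(1+c)\ge c-\frac47c^2$. So the first term is at least $2c_j-\frac27q_j$. The second term is at least $\log(1+\frac{16}{27}q_j)\ge\frac47q_j$, using $\log(1+y)\ge y/(1+y)$ and $\frac{16}{27}q_j\le\frac1{27}$. Summing over $j$,
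$$\Psi_{t+1}-\Psi_t\ge2\sum_{j\in U}c_j+\frac{w_t}4.\tag{4}$$
Now $2\sum_jc_j$ is the derivative of the objective in Step 2 at $\hat z$ in the direction $z-\hat z$. It is nonnegative, because $\hat z$ minimizes the objective over the convex set $F$ and $z\in F$. ∎

An individual determinant may decrease in a regular round. The forecast rule ensures that the first-order changes have a nonnegative sum, for every regular outcome.

**Lemma 3.3.** $\ \mathbb E_t[\Phi_{t+1}-\Phi_t]\le-\frac12(1-p_t)\ell_t+(2\sigma^2+\tau)p_t+\frac1T$.

*Proof.* Let $h=(\langle a_j,\hat z_t\rangle)_{j\in U_t}$. This vector is fixed before $z_t$ is drawn, and $\|h\|^2=\ell_t$. Let $R$ be the indicator of a regular round. In such a round, $\Phi$ changes by
$$\|\xi_t\|^2-\|\xi_t-h\|^2=2\langle h,\xi_t\rangle-\ell_t .$$
The indicator $R$ depends on the noise, so the cross term need not vanish in expectation. However, $\langle h,\xi_t\rangle$ has mean zero and variance at most $\sigma^2\ell_t$ by (A2). Hence
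$$2\,\mathbb E_t[R\langle h,\xi_t\rangle]=2\,\mathrm{Cov}_t\big(R,\langle h,\xi_t\rangle\big)\le2\sigma\sqrt{p_t(1-p_t)\ell_t}\le\tfrac12(1-p_t)\ell_t+2\sigma^2p_t .$$
Regular rounds therefore contribute at most $-\frac12(1-p_t)\ell_t+2\sigma^2p_t$.

In a surprise, $\Phi$ increases by one of the $\xi_{t,j}^2$, which is at most $\tau+\sum_{j\in U_t}(\xi_{t,j}^2-\tau)_+$. By (A3), surprises contribute at most $\tau p_t+1/T$. ∎

*Proof of Theorem 3.1.* Let $\Xi=1+\Lambda^2\sum_t\|z_t\|^2$. No update exceeds $z_tz_t^\top$ in the semidefinite order, so $V_j\preceq\Lambda^{-2}\Xi\,\mathrm{Id}$ throughout. Thus $\Psi_{T+1}-\Psi_1\le mN\log\Xi$. By (A1) and Jensen's inequality, this has expectation at most $L$. The three bounds in (2) now follow from Lemma 3.2.

Sum Lemma 3.3 over the rounds before $t$, and use $\Phi_1\le m$ and (2). For every $t\le T+1$ this gives
$$\mathbb E\,\Phi_t+\tfrac12\,\mathbb E\sum_{t'<t}(1-p_{t'})\ell_{t'}\le\beta .$$
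Positive definiteness gives $\Phi_t\ge0$, and (3) follows. ∎

**Running time.** We count arithmetic operations on real inputs. The updates take $O(mN^2)$ operations. Step 2 is a convex program, and it need only be solved approximately, as follows.

Define $F^-\subseteq F$ with threshold $1/5$ in place of $1/4$, and use this threshold in Steps 4 and 5. Whenever $F^-\ne\emptyset$, require a point $\hat z\in F$ whose objective value, now called $w_t$, is within $\eta=(2mT)^{-2}$ of the minimum over $F$. When $F^-=\emptyset$ the solver may fail, and we proceed as for empty $F$.

In a regular round, comparing $\hat z$ with $\hat z+\sqrt\eta\,r\in F$ gives
$$2\sum_jc_j\ge-\sqrt\eta\,(1+m/4)\ge-1/T .$$
So (4) loses at most 1 over the whole run. A surprise still gains at least $1/26$, and Lemma 3.3 is unchanged. All our bounds persist with different absolute constants.

Since $\Psi_t\ge\Psi_1-1$ and no eigenvalue exceeds $\Lambda^{-2}\Xi$, every eigenvalue of every $V_j$ is at least $\Lambda^{-2}\Xi^{-mN}/3$. Hence, if $F^-\ne\emptyset$, the set $F$ contains a ball of $K_t$ and lies in a known ball, where the logarithm of the ratio of the radii is $O(1+mN\log\Xi)$. The ellipsoid method [Grötschel et al., 1988] then finds $\hat z$ in $\mathrm{poly}(m,N,\log(\Xi T))$ operations. As $\mathbb E\,\Xi\le1+T\Lambda^4$, this is $\mathrm{poly}(m,N,\log(\Lambda T))$ in expectation.

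## 4 Conclusion and Open Questions

In linear systems, arbitrary interventions can be predicted efficiently from one sample each, whether or not the causal structure is identifiable. Density and feedback affect the guarantee only through $\log\Lambda$. Nearly singular confounding is a real computational obstacle, and for means we determined its exponent.

**Future Work and Open Questions.**

- **Optimal Rates for Distributions.** A Gaussian system has $O(n^2)$ parameters, but Theorem 2.2 pays $n^4$ for the capped loss. Can an efficient forecaster close this gap, or reduce $\kappa^2$ to $\kappa$?
- **Nonlinear Mechanisms.** Theorem 3.1 applies to any equations that are linear in known features. For which nonlinear systems does approximately satisfying these equations force an accurate forecast?
- **Targeted Exploration.** Theorem 2.6 learns the whole menu. What is the optimal number of experiments for a single target that cannot itself be performed?

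# Appendix

## A Online Prediction

Fix an intervention, and let $A$ be the matrix with entries $(a_j)_i$ for $j,i\in U$. It is invertible by unique solvability, and $A\Sigma_\iota A^\top=\Omega_{UU}$. The eigenvalues of $\Omega_{UU}$ lie between $\lambda$ and $\lambda_{\max}(\Omega)$.

For a forecast $\hat z=(1,\hat x)$ with $\hat x_I=v$, put $h=(\langle a_j,\hat z\rangle)_{j\in U}$. Since $\langle a_j,\bar\mu_\iota\rangle=0$ for $j\in U$, we have $h=A(\hat x-\mu_\iota)_U$. Therefore
$$\mathsf{err}_\iota(\hat x)=h^\top\Omega_{UU}^{-1}h\le\|h\|^2/\lambda.\tag{5}$$

### A.1 Proof of Theorem 2.1

Here $\xi_t$ is the restriction of the noise vector to $U_t$. So (A1) holds, and (A2) holds with $\sigma^2=\lambda_{\max}(\Omega)$. The inequality $(y-\tau)_+\le c_0\exp((y-\tau)/c_0)$ gives (A3) with $\tau=c_0\log(2c_0nT)$. Consequently
$$L=O\big(n^2\log(\Lambda T)\big),\qquad\beta/\lambda=O\big(\kappa n^2\log(nT)\log(\Lambda T)\big).\tag{6}$$
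By (5),
$$\min\{1,\mathsf{err}_{\iota_t}(\hat x_t)\}\le p_t+(1-p_t)\ell_t/\lambda .$$
By Theorem 3.1, the expected sum is at most $17L+2\beta/\lambda$. The running time was established in Section 3. ∎

### A.2 Proof of Theorem 2.2

**The lifted problem.** Work in the space of symmetric matrices indexed by $\{0,\dots,n\}$, with the Frobenius inner product. The outcome is $Z=zz^\top$. Let $a_0=(1,0,\dots,0)$ and $\Omega_{0j}=0$. For $0\le i\le j\le n$ with $j\ge1$, take the unknown vector
$$M_{ij}=\tfrac12(a_ia_j^\top+a_ja_i^\top)-\Omega_{ij}\,a_0a_0^\top .$$
Declare it active when $i,j\in U\cup\{0\}$. Then $m,N=O(n^2)$. Let $K$ consist of the symmetric matrices with $Z_{00}=1$ whose $i$-th row is $v_i$ times row $0$ for every $i\in I$. The active residuals are $e_j$ and $e_ie_j-\Omega_{ij}$, for $i,j\in U$.

For (A1), we have $\|M_{ij}\|_F\le\Lambda^2+1$ and, by Gaussianity, $\mathbb E\|Z\|_F^2=\mathbb E\|z\|^4\le3\Lambda^4$. So we run Algorithm 1 with scale $2\Lambda^2$.

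For (A2), the residuals have mean zero. A combination of them with a unit coefficient vector has the form $u^\top e+e^\top Se-\mathrm{tr}(S\Omega)$, where $S$ is symmetric and $\|u\|^2+\|S\|_F^2\le1$. Its variance is
$$u^\top\Omega u+2\,\mathrm{tr}(S\Omega S\Omega)\le2\lambda_{\max}(\Omega)^2=:\sigma^2 .$$

For (A3), each residual $\xi$ satisfies $|\xi|\le1+(e_i^2+e_j^2)/2$ for some $i,j$. Hence $\mathbb E\exp(|\xi|/4)\le2$, and integrating the tail gives (A3) with $\tau=O(\log^2(nT))$.

It follows that $L=\widetilde O(n^4)$ and $\beta/\lambda^2=\widetilde O(\kappa^2n^4)$.

**From moments to distributions.** A forecast $\widehat Z\in K$ can be written as $\hat z\hat z^\top+\widehat\Sigma$, where $\hat z=(1,\hat x)$ is its row $0$, $\hat x_I=v$, and $\widehat\Sigma$ is supported on $U\times U$. Let $\widehat P$ fix $X_I=v$ and draw $X_U\sim\mathcal N(\hat x_U,\widehat\Sigma)$. If $\widehat\Sigma$ is not positive definite on $U$, use the identity covariance instead.

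With $h$ as in (5), put $H=A\widehat\Sigma A^\top+hh^\top-\Omega_{UU}$. The violation in the lifted problem is
$$\ell=\|h\|^2+\sum_{i\le j}H_{ij}^2\ge\|h\|^2+\tfrac12\|H\|_F^2 .$$
Suppose that $\ell\le\lambda^2/16$, and define
$$g=\Omega_{UU}^{-1/2}h,\qquad E=\Omega_{UU}^{-1/2}(H-hh^\top)\Omega_{UU}^{-1/2}.$$
Then $\|g\|^2\le\ell/\lambda$ and $\|E\|_F\le(\sqrt{2\ell}+\ell)/\lambda\le2\sqrt\ell/\lambda\le\frac12$. In particular $\widehat\Sigma$ is positive definite on $U$.

The invertible affine map $x_U\mapsto\Omega_{UU}^{-1/2}A(x-\mu_\iota)_U$ sends $P_\iota$ to $\mathcal N(0,\mathrm{Id})$ and $\widehat P$ to $\mathcal N(g,\mathrm{Id}+E)$. If $\theta_k$ are the eigenvalues of $E$, then
$$d_{\mathrm{KL}}(P_\iota\|\widehat P)=\tfrac12g^\top(\mathrm{Id}+E)^{-1}g+\tfrac12\sum_k\Big(\log(1+\theta_k)-\frac{\theta_k}{1+\theta_k}\Big)\le\|g\|^2+\|E\|_F^2\le\frac{5\ell}{\lambda^2}.$$
So in all cases $\min\{1,d_{\mathrm{KL}}(P_\iota\|\widehat P)\}\le16\ell/\lambda^2$. As in A.1, the expected sum of the capped losses is at most $17L+32\beta/\lambda^2$. This proves the first bound.

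**Removing the cap.** Let $P^0$ fix $X_I=v$ and draw $X_U\sim\mathcal N(0,\Lambda^2\mathrm{Id})$. Output $Q=(1-\frac1T)\widehat P+\frac1TP^0$. Since $\|A\|^2\le n\Lambda^2$, we have $\Sigma_\iota\succeq\mathrm{Id}/(\kappa n\Lambda^2)$. Also $\mathbb E\|X_U\|^2\le\Lambda^2$. Hence
$$d_{\mathrm{KL}}(P_\iota\|Q)\le\log T+d_{\mathrm{KL}}(P_\iota\|P^0)\le\log T+1+\tfrac n2\log(\kappa n\Lambda^4)=:B .$$
We also have $d_{\mathrm{KL}}(P_\iota\|Q)\le d_{\mathrm{KL}}(P_\iota\|\widehat P)+2/T$. Together these give
$$d_{\mathrm{KL}}(P_\iota\|Q)\le B\min\{1,d_{\mathrm{KL}}(P_\iota\|\widehat P)\}+2/T .$$
Since $B=\widetilde O(n)$, the second bound follows. ∎

## B Generalization to Unseen Interventions

We return to the forecaster of means, with $L$ and $\beta$ as in (6). For the frozen matrices, write $F(\iota)$, $\hat z(\iota)$, $w(\iota)$, $\ell(\iota)$, $p(\iota)$ and $\mathsf{err}_\iota$ for the quantities that would result if $\iota$ were announced. Write $\Phi=\Phi_s$.

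By Cauchy-Schwarz, $\langle a_j,\hat z\rangle^2\le(a_j^\top V_ja_j)\|\hat z\|_j^2$. With (5), this gives a bound that holds for all interventions at once:
$$\mathsf{err}_\iota\le\Phi\,w(\iota)/\lambda.\tag{7}$$
By (3) and Markov's inequality, $\Phi\le2\beta/\delta$ with probability at least $1-\delta/2$.

### B.1 Proof of Theorem 2.4

Let $\mathcal G=\{\iota:p(\iota)\le\frac12\}$. We first show that the true means of these interventions are short in the norms $\|\cdot\|_j$.

Fix $\iota\in\mathcal G$, $j\in U$ and $u\in\mathbb R^{n+1}$. With probability at least $1/2$, a sample $z$ lies in $F(\iota)$, and then $|\langle u,z\rangle|\le\frac14\sqrt{u^\top V_ju}$. A Gaussian variable of variance $\omega>0$ has density at most $1/\sqrt{2\pi\omega}$. Hence $\mathrm{Var}\langle u,z\rangle\le u^\top V_ju$.

The vector $y=\bar\mu_\iota-\hat z(\iota)$ is supported on $U$, so
$$\langle u,y\rangle^2\le\mathsf{err}_\iota\cdot\mathrm{Var}\langle u,z\rangle\le\mathsf{err}_\iota\cdot u^\top V_ju .$$
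As $u$ is arbitrary, $\|y\|_j^2\le\mathsf{err}_\iota\le\ell(\iota)/\lambda$. Therefore
$$\sum_{j\in U}\|\bar\mu_\iota\|_j^2\le2w(\iota)+\frac{2n\ell(\iota)}\lambda\le4\big(1-p(\iota)\big)\Big(w(\iota)+\frac{n\ell(\iota)}\lambda\Big).$$

Define
$$\Gamma=\nu(\mathcal G^c)+\mathbb E_{\iota\sim\nu}\Big[\mathbb I\{\iota\in\mathcal G\}\sum_{j\in U}\|\bar\mu_\iota\|_j^2\Big].$$
We have $\nu(\mathcal G^c)\le2\,\mathbb E_{\iota\sim\nu}\,p(\iota)$. Averaging over $s$ as in Corollary 2.3, and using Theorem 3.1 and $\beta\ge51L$,
$$\mathbb E\,\Gamma\le\frac{34L+16L+8n\beta/\lambda}T\le\frac{9n\beta}{\lambda T}.$$

Take $T\ge36\,Cn(\beta/\lambda)^2/(\varepsilon\delta^2)$. By (6), a horizon of the stated order suffices. By Markov's inequality, with probability at least $1-\delta$,
$$\Phi\le\frac{2\beta}\delta\qquad\text{and}\qquad C\Gamma\le\frac{18Cn\beta}{\lambda\delta T}\le\frac{\varepsilon\delta\lambda}{2\beta}\le\frac1{16}.$$
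On this event $\nu(\mathcal G)\ge1-1/C$.

Let $\iota'$ be any $C$-covered intervention. Multiply (1) by $V_j^{-1}$, take traces, and sum over $j\notin I'$. This gives
$$\sum_{j\notin I'}\|\bar\mu_{\iota'}\|_j^2\le C\Gamma\le\tfrac1{16}.$$
So $\bar\mu_{\iota'}\in F(\iota')$, and minimality gives $w(\iota')\le C\Gamma$. By (7), $\mathsf{err}_{\iota'}\le\Phi C\Gamma/\lambda\le\varepsilon$. ∎

### B.2 Proof of Theorem 2.6

Theorem 3.1 allows adaptively chosen interventions, and $w_s$ is now the largest value of $w(\iota)$ on the menu. By (2) and Markov's inequality, with probability at least $1-\delta$ we have both $\Phi\le2\beta/\delta$ and $\min\{1,w_s\}\le34L/(\delta T)$.

Take $T\ge68\beta L/(\lambda\varepsilon\delta^2)$, which is of the stated order by (6). Then $w_s\le\varepsilon\delta\lambda/(2\beta)$, and (7) gives $\mathsf{err}_\iota\le\varepsilon$ throughout the menu. ∎

## C Lower Bounds

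### C.1 Proof of Theorem 2.7(a)

Let $n=2k$, and let all noise terms be independent standard Gaussians. The first $k$ variables are sources, and
$$X_{k+j}=\sum_{i\le k}\theta_{ji}X_i+e_{k+j},\qquad j\in[k],$$
where the $\theta_{ji}$ are independent and uniform in $\{\pm1/\sqrt k\}$. For each $i\in[k]$, spend $k$ rounds setting the sources to the $i$-th basis vector.

In such a round the mean of $X_{k+j}$ is $\theta_{ji}$. The only information about it consists of fewer than $k$ earlier observations with unit noise. So any forecast has the wrong sign with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. The capped error is at least the fraction of wrong signs. Its expected sum over the $k^2$ rounds is therefore at least $0.15k^2\ge n^2/27$, and some choice of $\theta$ attains this average. ∎

### C.2 Proof of Theorem 2.7(b)

We follow the usual route from cryptography to hardness of prediction [Kearns and Valiant, 1994]. The task specific to our setting is to conceal the computation even though every variable is observed.

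**Branching programs.** Barrington [1989] shows that a fan-in-two circuit of depth $D$ can be written as a sequence of at most $4^D$ instructions. Each reads one input bit and selects one of two permutations of five points. The product is the identity on rejected inputs and a fixed 5-cycle on accepted inputs.

Let $f:\{0,1\}^d\to\{0,1\}$ be drawn from the pseudorandom family, and apply this theorem to its complement. Pad with identity instructions so that the length $J=\mathrm{poly}(d)$ and the order of reading do not depend on the key. On input $u$, let $b_k$ be the bit read at step $k$. We obtain $5\times5$ permutation matrices $\Pi_{k,b}$ with the following property. If $y_0$ is the first basis vector and $y_k=\Pi_{k,b_k}y_{k-1}$, then the first coordinate of $y_J$ is $f(u)$.

**The system.** Set $\alpha=(600JT)^{-1/2}$ and $\zeta=\alpha/\sqrt J$. The variables are blocks $X_{k,0},X_{k,1}\in\mathbb R^5$ for $k\in[J]$ and a scalar $Y$, so $n=10J+1$. Abbreviate $W_k=X_{k,0}+X_{k,1}$ and $W_0=\alpha y_0$. Let $H_k,G_{k,b}\in\mathbb R^5$ and $G\in\mathbb R$ be independent standard Gaussians, with $H_0=0$. The equations are
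$$X_{k,b}=\Pi_{k,b}W_{k-1}+\big(H_k-\Pi_{k,b}H_{k-1}+\zeta G_{k,b}\big),$$
$$Y=\alpha^{-1}(W_J)_1+\big(G-\alpha^{-1}(H_J)_1\big),$$
where the final parenthesized terms are the noise. The system is acyclic.

Each noise coordinate has a private component, from $G_{k,b}$ or $G$, that carries at least a $\zeta^2/3$ fraction of its variance. Hence $\Omega\succeq(\zeta^2/3)\mathrm{Id}$. Since $\lambda_{\max}(\Omega)\le n$,
$$\kappa\le3n/\zeta^2=1800\,nJ^2T.\tag{8}$$

**The interventions.** In each round, draw $u$ uniformly and set $X_{k,1-b_k}=0$ for all $k$. Then $W_k=X_{k,b_k}$. By induction,
$$W_k=H_k+\alpha y_k+\zeta S_k,$$
where $S_0=0$ and $S_k=\Pi_{k,b_k}S_{k-1}+G_{k,b_k}\sim\mathcal N(0,k\,\mathrm{Id})$. Thus
$$Y=f(u)+(S_J)_1/\sqrt J+G\sim\mathcal N(f(u),2).$$
All $a_j$ have norm at most $\sqrt3$, and $\mathbb E\|z\|^2\le n$. So $\Lambda=n$ is a valid scale bound.

**Simulation.** Given only $(u,f(u))$, simulate a sample by drawing the $W_k$ as independent standard Gaussians and, independently, $Y\sim\mathcal N(f(u),2)$.

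In the real system, condition on $G$ and all $G_{k,b}$. Then $Y$ is fixed, and $(W_k)_k$ is a standard Gaussian vector shifted by $(\alpha y_k+\zeta S_k)_k$. By the chain rule and data processing, the KL divergence of the real sample from the simulated one is at most
$$\tfrac12\sum_{k=1}^J\mathbb E\|\alpha y_k+\zeta S_k\|^2\le\tfrac12(\alpha^2J+5\zeta^2J^2)=3\alpha^2J .$$
Over $T$ rounds this totals at most $1/200$. By Pinsker's inequality, the real and simulated streams are within total variation distance $1/20$.

**The distinguisher.** Suppose that a forecaster has the guarantee in the statement. By (8), its expected cumulative capped error is at most $T^{1-\gamma}\mathrm{poly}(n,\log T)$. This is at most $T/100$ when $T$ is a sufficiently large polynomial in $d$.

Round its forecast of $Y$ to the nearer of $0$ and $1$. If the result differs from $f(u)$, then $\mathsf{err}\ge(1/2)^2/2=1/8$. So in a uniformly random round it predicts $f(u)$ incorrectly with probability at most $0.08$ on the real stream, and at most $0.13$ on the simulated stream.

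The simulation runs in polynomial time with oracle access to $f$. If $f$ is replaced by a truly random function, the error probability is at least $1/2-T2^{-d}$. This distinguishes the family from a random function, a contradiction. ∎
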